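# The exact Bayesian rate for separating two classes observed with Gaussian errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the classification model of Zalessky and Lukashevich. A curve divides a square into two classes, and labelled points of the square are observed with Gaussian errors of fixed covariance. The curve is the graph of a random Chebyshev series whose coefficients decay like $\exp(-bs^\alpha)$, $0<\alpha\le1$. We show that the minimax error of recovering the classes decreases more slowly than any power of the sample size $n$. Nevertheless, if $\alpha>1/2$, the likelihood classifier recovers almost every curve with error $n^{-\kappa+o(1)}$, where

$$\frac1\kappa=2+\sum_{i=1}^\infty\binom{i+1}{2}^{-\alpha}.$$

No estimator attains a larger exponent under the prior. In particular, $\kappa=1/4$ for analytic boundaries, and no power rate is possible for $\alpha\le1/2$. The upper bound follows from an almost sure Hölder stability estimate with the optimal exponent.

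## 1. Introduction

Zalessky and Lukashevich [22] model two classes as sets that partition a cube. Each observation is a point of one of the sets distorted by a random error. They treat the partition as random, estimate it by maximizing a likelihood, and prove consistency within finite-dimensional families. We ask how accurately a random partition can be recovered when its boundary has infinitely many degrees of freedom.

When positions are observed exactly, boundaries can be estimated at power rates [15, 17]. Power rates also hold for errors whose characteristic function decays polynomially [16]. For Gaussian errors, the known nonparametric rates of set estimation are logarithmic [5, 6], as they are for reconstruction from noisy moments [12]. Hölder stability in terms of moments is known near special sets, such as those defined by one polynomial inequality [10, 14, 19]. A general graph can be approximated from its moments with an error polynomial in their number [18], which gives only a logarithmic rate under Gaussian errors.

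Bayesian rates for linear severely ill-posed problems are studied in [1]. It is argued in [2] that randomizing the unknown can improve stability only for nonlinear problems, and stability with high probability in the Calderón problem is studied in [23]. We know of no earlier power rate for typical nonparametric boundaries under Gaussian errors.

We determine the exact exponent in the plane. For the prior described in Section 2, the area misclassified by the likelihood classifier is $n^{-\kappa+o(1)}$ in probability, and no estimator does better (Theorems 5.2 and 5.3). The worst-case error over the support of the same prior is $n^{-o(1)}$ (Theorem 5.4).

The reason for the gap is as follows. If the boundary is $y=g(x)$, the sample reveals the integrals $\int x^lg(x)^c\,dx$ for $l,c$ up to about $\ln n/\ln\ln n$. Those with $c=1$ determine too few coefficients of $g$ to give a power rate. For a typical $g$, however, polynomials in $(x,y)$ of degree a little above $\sqrt N$ imitate, near the curve, polynomials in $x$ of degree $N$. The series defining $\kappa$ measures the size of their coefficients.

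Our upper bound for determinants follows the interpolation determinant method [3, 13]. The lower bound uses a degeneration of the kind familiar from generic initial ideals [8, Chapter 15]. The value $\alpha=1/2$ also occurs in the pluripolarity theorems for Gevrey graphs [7, 9], which we do not use.

## 2. Description of the model and of the classifier

Let $\mu$ be the uniform probability on $\Omega=[-1,1]^2$. Denote by $T_s$ the Chebyshev polynomials and by $\mathcal T_J$ the space of polynomials in $x$ of degree less than $J$. Fix $0<\alpha\le1$ and $b>0$, and put

$$\omega(s)=bs^\alpha,\qquad \delta_s=e^{-\omega(s)},\qquad w_s=w_0\delta_s,$$

where $w_0>0$ is such that $\sum_{s\ge0}w_s\le1/2$. The admissible boundaries are

$$g=\sum_{s\ge0}\gamma_sT_s,\qquad \gamma_s=w_s\zeta_s,\qquad |\zeta_s|\le1 .$$

They form a compact set $\mathcal G\subset C[-1,1]$. Under the prior $\Pi$, the $\zeta_s$ are independent and uniform on $[-1,1]$. We write $g_N=\sum_{s<N}\gamma_sT_s$, so that $\|g-g_N\|_\infty\le CN\delta_N$. The classes are

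$$\Omega_0(g)=\{(x,y)\in\Omega:\ y\le g(x)\},\qquad \Omega_1(g)=\Omega\setminus\Omega_0(g).$$

Given $g$, the learning sample consists of $n$ independent pairs $(X_i,\xi_i)$. Here $X_i=Y_i+\varepsilon_i$, the point $Y_i$ has law $\mu$, and $\xi_i$ is the number of the class containing $Y_i$. The independent error $\varepsilon_i$ has a centered Gaussian density $\varphi$ with known nonsingular covariance $\mathbf C$. Thus a pair has the density

$$p_g(\mathbf x,\ell)=\int_{\Omega_\ell(g)}\varphi(\mathbf x-\mathbf y)\,\mu(d\mathbf y),\qquad \ell=0,1 .$$

Let $\mathsf P_g$ be the law of the sample, and let $\mathsf P$ be the joint law of $g\sim\Pi$ and the sample. Put $\mathsf h(g,g')=\|\sqrt{p_g}-\sqrt{p_{g'}}\|_2$.

The classifier is $\Omega_0(\widehat g_n)$, where $\widehat g_n$ is a measurable version of

$$\operatorname*{argmax}_{g\in\mathcal G}\ \sum_{i=1}^n\ln p_g(X_i,\xi_i).$$

This is the modified Bayesian classifier of [22] with $\mathcal G$ as the admissible family. Finally, put

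$$Z=\sum_{i\ge1}\Big(\frac{2}{i(i+1)}\Big)^{\alpha},\qquad \kappa=\frac1{2+Z},$$

with $\kappa=0$ when $\alpha\le1/2$.

**Example 2.1.** For $\alpha=1$ the series telescopes, so $Z=2$ and $\kappa=1/4$. As $\alpha$ decreases to $1/2$, the exponent decreases continuously to zero. It does not depend on $b$, $w_0$ or $\mathbf C$.

For a polynomial $F(x,y)$, let $\|F\|_{\rm c}$ be the sum of the moduli of its coefficients in the basis $T_l(x)y^c$. This norm is submultiplicative, because $2T_jT_l=T_{j+l}+T_{|j-l|}$. We often use two facts about $\phi\in\mathcal T_J$. Its Chebyshev coefficients are at most $2\|\phi\|_\infty$ in modulus, and, by Markov's inequality,

$$|\phi|\ge\tfrac12\|\phi\|_\infty\quad\text{on a subinterval of }[-1,1]\text{ of length }1/(2J^2).\tag{1}$$

Integrals in $x$ are taken over $[-1,1]$.

## 3. Properties of the moment determinants

For integers $t\ge1$ put

$$\lambda_t=\omega(t)-\omega(t-1),\qquad \pi_t=\lambda_t-\lambda_{t+1}\ge0,\qquad \beta_t=\omega(t)-t\lambda_t\ge0 .$$

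Then $t\lambda_t\sim\alpha\omega(t)$ and $\beta_{t+1}-\beta_t=t\pi_t$. Comparing increments gives, for integers $1\le m\le s\le N$,

$$\omega(s)=\beta_m+\sum_{m\le t<N}\pi_t\min(s,t)+\lambda_Ns.\tag{2}$$

Write $\langle\psi\rangle_H=\sum_{1\le t<H}\pi_t\psi(t)+\lambda_H\psi(H)$. By (2), $\langle\min(s,\cdot)\rangle_H$ is the value at $\min(s,H)$ of the piecewise linear interpolant of $\omega$ at the integers.

Arrange the numbers $j+ta$, $(j,a)\in\mathbb Z_+^2$, in increasing order with repetitions. Let $u_k(t)$ be the $k$th of them and $S_k(t)$ the sum of the first $k$. Let $\bar u_k(t)$ be the root $u$ of $\sum_{a\ge0}(u-ta)_+=k$.

**Proposition 3.1.** *We have $\bar u_k-1\le u_k<\bar u_k$. If $\alpha>1/2$, then $\langle\bar u_k\rangle_H\le Z\omega(k)/2$, and the ratio of the two sides tends to $1$ as $k\to\infty$, uniformly in $H\ge k$.*

*Proof.* For an integer $u$, the sum $\sum_a(u-ta)_+$ counts the points with $j+ta<u$. This proves the first claim.

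Put $\vartheta_i=2/(i(i+1))$ and $\vartheta_0=\infty$. If $k\vartheta_p\le t<k\vartheta_{p-1}$, then exactly $p$ terms of the defining sum are positive, and

$$\bar u_k(t)=\frac{(p-1)t}{2}+\frac kp=\frac12\sum_{i\ge1}\min(t,k\vartheta_i).$$

Apply $\langle\cdot\rangle_H$ term by term. The remaining claims follow from the concavity of $\omega$ and dominated convergence. □

Let $f=\sum\gamma_sT_s$ be a finite sum with indeterminate coefficients. Define a matrix $A$ by

$$T_l(x)\,(y+f(x))^c=\sum_{j,a}A_{(j,a),(l,c)}\,T_j(x)\,y^a .$$

For a given minor of $A$, the symbols $\sum j,\sum a$ denote sums over its rows, and $\sum l,\sum c$ denote sums over its columns. Each monomial $\gamma^e=\prod\gamma_s^{e_s}$ of the minor has degree $\sum c-\sum a$. Put

$$V_t(e)=\sum_se_s\min(s,t)+t\sum a+\sum l .$$

**Proposition 3.2.** *Every monomial of a minor of order $i$ satisfies*

$$\sum_sse_s\ge\sum j-\sum l,\qquad V_t(e)\ge S_i(t)\quad(t\ge1).$$

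*Proof.* The polynomial $T_l\prod T_s^{e_s}$ has degree $l+\sum se_s$. This gives the first inequality for each entry, and hence for minors.

Substitute $z^{\min(s,t)}\gamma_s$ for $\gamma_s$. Then $f$ becomes $f_1+z^tf_2$, where $f_1=\sum_{s\le t}z^s\gamma_sT_s$ and $f_2$ does not contain $z$. Performing the two shifts of $y$ in turn, we get

$$z^{ta+l}A_{(j,a),(l,c)}(f_1+z^tf_2)=\sum_{j',a'}A_{(j,a),(j',a')}(f_2)\cdot z^{ta'+l}A_{(j',a'),(l,c)}(f_1).$$

By the first inequality, the factor after the dot is divisible by $z^{j'+ta'}$. By the Cauchy–Binet formula, every minor of order $i$ of the left side is divisible by $z^{S_i(t)}$. □

The next result shows that a single monomial nearly attains all these bounds at once.

**Proposition 3.3.** *Let $1\le m<N\le U$ be integers, and let $f$ contain $\gamma_m,\dots,\gamma_{N-1}$. Put*

$$\Gamma=\{(j,a)\in\mathbb Z_+^2:\ j+Na<U\},\qquad K=|\Gamma|,\qquad R=2\sqrt{2K/m}.$$

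*There is a set $\Gamma'$ of $K$ columns, all with $l/m+c\le R$, with the following property. The minor with rows $\Gamma$ and columns $\Gamma'$ contains a monomial $\gamma^e$ in $\gamma_m,\dots,\gamma_{N-1}$ whose coefficient has modulus at least $2^{-KR}$, and*

$$\sum_sse_s=\sum j-\sum l,\qquad V_t(e)\le S_K(t)+KR\quad(m\le t\le N).\tag{3}$$

*Proof.* Put $\Gamma_N=\Gamma$. For $t=N-1,\dots,m$, obtain $\Gamma_t$ from $\Gamma_{t+1}$ by moving the points on each line $j+ta=u$ to the positions of $\mathbb Z_+^2$ on this line with the largest $a$. Take $\Gamma'=\Gamma_m$ and $e_t=\sum_{\Gamma_t}a-\sum_{\Gamma_{t+1}}a$. Step $t$ decreases the sum of the first coordinates by $te_t$. This gives the equality in (3), and also

$$V_t(e)=\sum_{\Gamma_t}(j+ta).\tag{4}$$

*The shape of $\Gamma_t$.* The complement of each $\Gamma_t$ is closed under $j\mapsto j+1$. Indeed, if this holds for $\Gamma_{t+1}$, then the number of missing points on the line $j+ta=u$ is nondecreasing in $u$. After the move, these points occupy the smallest values of $a$.

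Let $u_t^+$ be the maximum of $j+ta$ on $\Gamma_t$, and $u_t^-$ its minimum on the complement. Since $K\ge\sum_a(u_t^--ta)_+\ge(u_t^-)^2/(2t)$, we have $u_t^-\le\sqrt{2Kt}$. We claim that

$$u_t^+-u_t^-\le\sqrt{2K/t}.\tag{5}$$

This is clear for $t=N$. For $t<N$, the two extrema are also attained at points $(j,a)\in\Gamma_{t+1}$ and $(j',a')\notin\Gamma_{t+1}$, so

$$u_t^+-u_t^-=\big[j+(t+1)a-j'-(t+1)a'\big]+a'-a .$$

If $a'\le a$, this is at most $u_{t+1}^+-u_{t+1}^-$. If $a'>a$, the bracket is negative. Otherwise the point $(j-(t+1)(a'-a),a')$ would belong to $\Gamma_{t+1}$ and have first coordinate at least $j'$, which is impossible. In this case $u_t^+-u_t^-\le a'\le u_t^-/t$. Hence (5) follows by induction.

By (5), $l+mc\le mR$ on $\Gamma'$. Compare $\Gamma_t$ point by point with a set realizing $S_K(t)$. Then (4) and (5) give the inequality in (3).

*The coefficient.* Terms with $\sum se_s=\sum j-\sum l$ involve only the leading coefficients of the Chebyshev polynomials. After nonzero rescalings of rows, columns and variables, we may therefore replace each $T_s$ by $x^s$. Set the other variables equal to zero. Then $A=\sigma_{N-1}\cdots\sigma_m$, where $\sigma_t$ is the substitution $y\mapsto y+\gamma_tx^t$. The matrix $\sigma_t$ has one block for each line $j+ta=u$, with entries $\binom ca\gamma_t^{c-a}$.

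Expand the minor by the Cauchy–Binet formula. Given the rows $\Gamma_{t+1}$, only the columns $\Gamma_t$ can produce the maximal power $\gamma_t^{e_t}$ in a minor of $\sigma_t$. Hence the coefficient of $\gamma^e$ is, up to sign, a product of determinants $\det\binom ca$. In each of them $a$ takes some $q$ values in $\{0,\dots,p\}$, while $c=p-q+1,\dots,p$.

If such a determinant vanished, a nonzero polynomial with at most $p-q+1$ terms would be divisible by $(1+y)^{p-q+1}$. This contradicts Descartes' rule of signs. So the coefficient is nonzero. In the original minor it is an integer multiple of $2^{-\sum c}$, and $\sum c\le KR$. □

The Brudnyi–Ganzburg inequality [4] states the following. If $P$ is a polynomial of degree at most $q$ and $E$ is a measurable subset of a convex body $V\subset\mathbb R^H$, then

$$\sup_V|P|\le(4H|V|/|E|)^q\sup_E|P|.\tag{6}$$

Repeated use of Markov's inequality bounds each coefficient of $P$ by $q^{2q}\sup_{[-1,1]^H}|P|$. We obtain the following result.

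**Proposition 3.4.** *Let $P$ be a polynomial of degree at most $q$ in $\zeta_0,\dots,\zeta_{H-1}$ with a coefficient of modulus $M$. Then, for every $N\ge1$, we have $|P|\ge M(4HN^2q^2)^{-q}$ with $\Pi$-probability at least $1-N^{-2}$.*

## 4. Properties of a typical boundary

In this section $\alpha>1/2$ and $\rho=(2\alpha+1)/4$, so that $1/2<\rho<\alpha$. We write $\delta=\delta_N$ and note that $N^{O(N^\rho)}=\delta^{-o(1)}$.

For $F=\sum F_{l,c}T_l(x)(y-g_m(x))^c$ put

$$\|F\|_{m,k}=\sum|F_{l,c}|\,e^{\lambda_ml}\,(2ke^{-\beta_m})^c .$$

This norm is submultiplicative and increases with $k$. For functions of $x$ alone it does not depend on $k$, and we write $\|\phi\|_m$. Given a rational $r\ge1$, put $U=\lceil rN\rceil$ and define $\Gamma$ and $K$ as in Proposition 3.3. Note that $K\le(r+1)^2N$.

**Theorem 4.1.** *For $\Pi$-almost every $g$, every rational $r\ge1$ and all large $N$, there is a subspace $W\subset\mathcal T_U$ of codimension at most $N^\rho$ with the following property. For each $\phi\in W$ there is a polynomial $\Phi(x,y)$ of degree at most $N^\rho$ such that*

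$$\Phi-\phi=\sum_{j+Na\ge U}\Phi_{j,a}T_j\,(y-g_N)^a,\qquad |\Phi_{j,a}|\le\delta^{-a-o(1)}e^{-\lambda_N(j+Na)}\|\phi\|_N,\tag{7}$$

$$\|\Phi\|_{\rm c}\le\delta^{-o(1)}e^{Z\omega(K)/2-\lambda_NU}\|\phi\|_N .\tag{8}$$

*The terms $o(1)$ do not depend on $\phi$, $j$ or $a$.*

We prove the theorem by passing from a smaller scale $m$ to the scale $N$. The parameters are as follows.

- If $\alpha=1$, put $m=1$ and $L=N^{0.9}$.
- If $\alpha<1$, put $\theta=(2\alpha-1)/4$, $m=2\lceil N^{1-\theta}\rceil$ and $L=\omega(m)$.

In both cases $L=o(\omega(N))$. The quantity $KR\ln N/L$ is $o(N^\rho)$ in the first case and $o(\sqrt N)$ in the second. Let $E_{l,c}$ be $T_l(y-g_m)^c$ divided by its norm $\|\cdot\|_{m,N}$.

**Proposition 4.1.** *For almost every $g$, every rational $r\ge1$ and all large $N$, the following holds. Let $G_k$, $k\in\Gamma'$, be any polynomials of degree at most $N^2$ with $\|G_k-E_k\|_{m,N}\le e^{-L}$. Then there is $W\subset\mathcal T_U$ of codimension $O(KR\ln N/L)$ such that each $\phi\in W$ satisfies (7) for some*

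$$\Phi=\sum z_kG_k,\qquad |z_k|\le e^{L+Z\omega(K)/2-\lambda_NU}\|\phi\|_N .$$

*Proof.* Put

$$\Lambda=\sum_{m\le t<N}\pi_tu_K(t),\qquad \Theta=\sum_{m\le t<N}\pi_t\big(Ku_K(t)-S_K(t)\big).$$

Since $U=\bar u_K(N)$, Proposition 3.1 gives $\Lambda\le Z\omega(K)/2-\lambda_NU$.

For $F=\sum F_{j,a}T_j(y-g_N)^a$, let $\mathcal MF$ be the array $e^{\Lambda+\lambda_Nj-\beta_Na}F_{j,a}$. The matrix with columns $\mathcal ME_{l,c}$ is obtained from $A$, with $f=g_N-g_m$, by rescaling rows and columns.

Consider a monomial of a minor of order $i$, and replace $\gamma_s$ by $\delta_s$. Include all scaling factors except $(2N)^{-c}$. By (2), the logarithm of the result equals

$$\lambda_N\Big(\sum j-\sum l-\sum_s se_s\Big)+\sum_{m\le t<N}\pi_t\big(iu_K(t)-V_t(e)\big).\tag{9}$$

This is at most $\Theta$ by Proposition 3.2, because $iu_K(t)-S_i(t)$ is largest at $i=K$. The coefficients of an entry of $A$ are nonnegative and sum to at most $(2N)^c$. By multilinearity, for any polynomials $F_1,\dots,F_i$, every minor of order $i$ of $(\mathcal MF_1,\dots,\mathcal MF_i)$ has modulus at most

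$$i!\,e^\Theta\prod_k\|F_k\|_{m,N}.\tag{10}$$

For the monomial of Proposition 3.3, the expression (9) is at least $\Theta-\lambda_1KR$. By Proposition 3.4 and the Borel–Cantelli lemma, almost surely for all large $N$, the minor of $(\mathcal ME_k)_{k\in\Gamma'}$ with rows $\Gamma$ has modulus at least

$$\exp\big(\Theta-O(KR\ln N)\big).\tag{11}$$

Write $E_k=G_k+(E_k-G_k)$ and expand this minor into $2^K$ terms. One of them still satisfies a bound of the form (11). Let it correspond to $F_k=E_k-G_k$ for $k\in I$ and $F_k=G_k$ for $k\notin I$. Comparison with (10) gives $|I|=O(KR\ln N/L)$.

Let $B=(\mathcal MF_k)$, and let $B_\Gamma$ consist of its rows in $\Gamma$. The matrix $B$ has $N^{O(1)}$ nonzero rows. Since $\det(\mathrm{Id}+B^\top B)$ is the sum of the squares of all minors of $B$, it is at most $e^{2\Theta+O(K\ln N)}$.

Hence the contraction $B_\Gamma(\mathrm{Id}+B^\top B)^{-1/2}$ has determinant of modulus at least $e^{-O(KR\ln N)}$. At most $O(KR\ln N/L)$ of its singular values are less than $e^{-L}$. Thus on a subspace of $\mathbb R^K$ of codimension $O(KR\ln N/L)$ we have

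$$|z|^2+|Bz|^2\le e^{2L}|B_\Gamma z|^2,\qquad z_k=0\ \ (k\in I).$$

Let $W$ consist of those $\phi\in\mathcal T_U$ for which $z=B_\Gamma^{-1}\mathcal M\phi$ lies in this subspace. The array $\mathcal M\phi$ is supported in $\Gamma$, and $|\mathcal M\phi|\le e^\Lambda\|\phi\|_N$. The bound for $|z|$ gives the stated bound for $z_k$, and the bound for $|Bz|$ gives (7). □

The next result removes the exceptional directions at the cost of worse constants.

**Proposition 4.2.** *Let $1/2<\alpha<1$. There are an integer $r$ and a constant $C_0$ such that the following holds for all large $N$, uniformly in $g$ and $d$. Suppose that (7) and (8), with $1$ in place of $o(1)$, hold on a subspace $W\subset\mathcal T_U$ of codimension at most $\sqrt N$, with $\deg\Phi\le d$. Then for every $j\le4N$ there is a polynomial $P(x,y)$ such that*

$$\deg P\le d+\sqrt N,\qquad \|T_j-P\|_{2N,4N^2}\le\delta_{2N}^3,\qquad \|P\|_{\rm c}\le\delta_{2N}^{-C_0}.$$

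*Proof.* Put $\|\cdot\|=\|\cdot\|_{2N,4N^2}$, $\lambda=\lambda_{2N}$, $J=36N$ and $\nu=\lfloor\sqrt N\rfloor$. Then $\omega(N)/3\le\lambda N\le\omega(N)$. Call a polynomial in $x$ *unit* if its vector of Chebyshev coefficients has Euclidean length one.

Since $\lambda s-\omega(s)$ is nonincreasing over the integers $s\le2N$, we have $\|y-g_N\|\le9N^2\delta e^{\lambda N}$. Also $(\lambda_N-\lambda)N\sim\alpha(1-2^{\alpha-1})\omega(N)$. Choose $r$ with $\alpha(1-2^{\alpha-1})r>60$. For unit $\phi\in W\cap\mathcal T_J$ we have $\|\phi\|_N\le\delta^{-37}$, and hence

$$\|\Phi-\phi\|\le\delta^{-38}\sum_{j+Na\ge U}(9N^2)^ae^{-(\lambda_N-\lambda)(j+Na)}\le\delta^{20},\qquad \|\Phi\|_{\rm c}\le\delta^{-C_1},$$

where $C_1$ depends only on $\alpha$.

Put $C_0=C_1+20$ and consider the seminorm

$$p(F)=\inf\big\{\|F-P\|+\delta^{C_0}\|P\|_{\rm c}:\ \deg P\le d+\nu\big\}.$$

Since $\delta^2\le\delta_{2N}\le\delta$, it suffices to prove that $p(T_j)<\delta^6$. By the Hahn–Banach theorem there is a linear functional $\chi$ with $|\chi|\le p$ and $\chi(T_j)=p(T_j)$.

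For unit $q\in\mathcal T_{\nu+1}$ and unit $\phi\in W\cap\mathcal T_J$, the choice $P=q\Phi$ gives $|\chi(q\phi)|\le\delta^{20-o(1)}$. Choose a unit $q$ such that $\chi(q\,\cdot)$ vanishes on the orthogonal complement of $W\cap\mathcal T_J$ in $\mathcal T_J$. This imposes at most $\nu$ conditions. Then

$$|\chi(T_i)|\le\delta^{20}\ \ (i\le\nu),\qquad |\chi(qT_i)|\le\begin{cases}\delta^{20-o(1)},&i<J,\\ \delta^{-o(1)}e^{\lambda i},&i\ge J.\end{cases}\tag{12}$$

We now divide $T_j$ by $q$. The polynomial $z^\nu q((z+z^{-1})/2)$ has at most $2\nu$ roots $z_k$. Choose $\tau\in[2\lambda,3\lambda]$ such that $e^\tau$ is at distance at least $\lambda/(5\nu)$ from every $|z_k|$. On the circle $|z|=e^\tau$ we have $|z-z_k|\ge N^{-C}(1+|z_k|)$. Multiplying these bounds, we get $|q|\ge N^{-C'\nu}=\delta^{o(1)}$ on the corresponding ellipse $v=(z+z^{-1})/2$.

Cauchy's formula on this ellipse gives $T_j=Q_0+qQ$, where

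$$Q(x)=\frac1{2\pi \mathrm i}\oint\frac{T_j(v)\,dv}{q(v)(v-x)},\qquad Q_0(x)=\frac1{2\pi \mathrm i}\oint\frac{T_j(v)}{q(v)}\,\frac{q(v)-q(x)}{v-x}\,dv .$$

Here $Q_0\in\mathcal T_\nu$ and $\|Q_0\|_{\rm c}\le\delta^{-o(1)}e^{\tau j}$. The Chebyshev expansion of $1/(v-x)$ shows that the $i$th coefficient of $Q$ is at most $\delta^{-o(1)}e^{\tau(j-i)}$ in modulus. In particular, the series of $Q$ converges in $\|\cdot\|$. By (12),

$$p(T_j)\le\delta^{-o(1)}e^{12\lambda N}\big(\delta^{20}+e^{-36\lambda N}\big)\le\delta^{8-o(1)}.\qquad□$$

*Proof of Theorem 4.1.* If $\alpha=1$, apply Proposition 4.1 with $G_k=E_k$. These polynomials have degree $O(\sqrt N)$, and $\|E_k\|_{\rm c}\le1$.

Let $\alpha<1$. Fix $\rho_0\in(1/2,\rho)$ and put $d(m)=\min(2m,D_0m^{\rho_0})$, where $D_0\ge1$ will be chosen later. For even $m$, consider the following statement.

**(H$_m$)** For every $j\le2m$ there is $P_j$ with $\deg P_j\le d(m)$, $\|P_j-T_j\|_{m,m^2}\le\delta_m^3$ and $\|P_j\|_{\rm c}\le\delta_m^{-C_0}$.

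Assume (H$_m$) for the value $m$ attached to a large $N$, and note that $N\le m^2$. For $l>2m$ define $P_l=2P_mP_{l-m}-P_{l-2m}$. The $T_l$ obey the same recursion, so by induction

$$e^{-\lambda_ml}\|P_l-T_l\|_{m,N}\le7^{l/m}\delta_m^3 .$$

For $(l,c)\in\Gamma'$, obtain $G_{l,c}$ from $E_{l,c}$ by replacing $T_l$ with $P_l$ and $g_m$ with $\sum_{s<m}\gamma_sP_s$. Since $e^{-\beta_m}\ge\delta_m$ and $R=o(\omega(m))$,

$$\|G_{l,c}-E_{l,c}\|_{m,N}\le(1+7^R\delta_m^3)(1+\delta_m^2)^R-1\le\delta_m=e^{-L}.$$

Moreover, $\deg G_{l,c}\le(R+1)d(m)\le N^2$ and

$$\ln\|G_{l,c}\|_{\rm c}\le O(R\,\omega(m))=O(N^{1/2}m^{\alpha-1/2})=o(\omega(N)).$$

Proposition 4.1 now yields (7) and (8) on a subspace of codimension at most $\sqrt N$, with $\deg\Phi\le(R+1)d(m)$.

Take $r$ from Proposition 4.2. We have $R=O(\sqrt{N/m})$, $d(2N)\ge(2N/m)^{\rho_0}d(m)$ and $d(2N)\ge N^{\rho_0}$. Hence $(R+1)d(m)+\sqrt N\le d(2N)$ for large $N$. So (H$_m$) implies (H$_{2N}$) for all $N\ge N_0(g)$, and $N_0(g)$ does not depend on $D_0$.

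Choose $D_0$ so that $d(m)=2m$ for $m\le2N_0$. For these $m$, (H$_m$) holds with $P_j=T_j$. By induction it holds for all even $m$. The construction above then proves the theorem for every rational $r$. □

## 5. Properties of the classifier

**Theorem 5.1.** *Let $1/2<\alpha\le1$. For $\Pi$-almost every $g$ and every $\eta\in(0,2\kappa)$ there is $C=C(g,\eta)$ such that*

$$\|g-g'\|_\infty\le C\,\mathsf h(g,g')^{2\kappa-\eta}\qquad\text{for all } g'\in\mathcal G .$$

*Proof.* Let $F$ be a polynomial of degree at most $d$. Put $\widetilde F(\mathbf x)=\mathsf E\,\partial_yF(\mathbf x+\mathrm i\varepsilon')$, where $\varepsilon'$ is an independent copy of the error. Then $\mathsf E\widetilde F(\mathbf y+\varepsilon)=\partial_yF(\mathbf y)$. The statistic $4\cdot1_{\{\xi=0\}}\widetilde F(X)$ therefore has mean $\int(F(x,g)-F(x,-1))\,dx$. Its second moment is at most $(Cd)^{Cd}\|F\|_{\rm c}^2$. By the Cauchy–Schwarz inequality,

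$$\Big|\int\big(F(x,g')-F(x,g)\big)dx\Big|\le(Cd)^{Cd}\|F\|_{\rm c}\,\mathsf h(g,g').\tag{13}$$

Taking $F=T_l(x)y$ and using the compactness of $\mathcal G$, we see that $\|g-g'\|_\infty\to0$ as $\mathsf h(g,g')\to0$.

Let $g$ satisfy Theorem 4.1, fix $\eta'>0$, and put $h=g'-g$. We show that, for all large $N$ and uniformly in $g'$,

$$\mathsf h(g,g')\le\delta_N^{1+Z/2+\eta'}\ \text{ and }\ \|h\|_\infty\le\delta_N\quad\Longrightarrow\quad\|h\|_\infty\le\delta_{N+1}.\tag{14}$$

Choose a rational $\epsilon\in(0,1/3)$ with $7\epsilon Z<\eta'$, and take $r=1+3\epsilon$. Then $K\le(1+7\epsilon)N$. Let $h_0$ be the part of the series of $h$ of degree at most $(1+\epsilon)N$, so that $\|h-h_0\|_\infty\le\delta^{(1+\epsilon)^\alpha-o(1)}$.

By counting dimensions, there is a polynomial $q(x)$ with $\deg q\le N^\rho$, $\|q\|_\infty=1$ and $\phi=qh_0\in W$. Put $M=\|\phi\|_\infty$. Since $\deg\phi\le U-\epsilon N$, formulas (7) and (8) give

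$$|\Phi(x,y)-\phi(x)|\le M\delta^{\alpha\epsilon-o(1)}\ \text{ if }|y-g(x)|\le\delta,\qquad \|\Phi\|_{\rm c}\le M\delta^{-Z/2-\eta'/2-o(1)}.$$

Take $F(x,y)=q(x)\int_0^y\Phi(x,v)\,dv$. For some $c_1>0$ independent of $N$ and $g'$,

$$\int\big(F(x,g')-F(x,g)\big)dx=\int\phi^2dx+O(M\delta^{1+c_1}).$$

By (13), the left side is at most $M\delta^{1+\eta'/2-o(1)}$ in modulus. By (1), $\int\phi^2dx\ge M^2/(8U^2)$. Hence $M\le\delta^{1+c_2}$ for some $c_2>0$.

Apply (1) to $h_0$, and then (6) to $q$ on the resulting interval. This gives $\|h_0\|_\infty\le N^{O(N^\rho)}M$. Thus $\|h\|_\infty\le\delta^{1+c_3}\le\delta_{N+1}$ for some $c_3>0$, which proves (14).

If $\mathsf h(g,g')$ is small enough, we can start (14) at a fixed large $N$. Iterating until its first hypothesis fails, we get $\|h\|_\infty\le\mathsf h(g,g')^{1/(1+Z/2+\eta')}$. Since $1/(1+Z/2)=2\kappa$ and $\|h\|_\infty\le1$, the theorem follows. □

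**Theorem 5.2.** *Let $1/2<\alpha\le1$. For $\Pi$-almost every $g$ and every $\eta>0$,*

$$\mathsf P_g\big(\|\widehat g_n-g\|_\infty>n^{-\kappa+\eta}\big)\to0 .$$

*The same holds with $\mu(\Omega_0(\widehat g_n)\triangle\Omega_0(g))$ in place of the uniform distance.*

*Proof.* We use the standard bracketing argument, as in [20]. Cover $\mathcal G$ by $\exp O(\ln^3n)$ uniform balls of radius $n^{-2}$. For each ball, enlarge both classes of its center vertically by $n^{-2}$. This gives a function $\bar p$ of integral at most $1+n^{-2}$ that dominates $p_{g'}$ throughout the ball.

Suppose the ball contains some $g'$ with $\mathsf h^2(g,g')>n^{-1}\ln^4n$. It can contain $\widehat g_n$ only if $\prod_i(\bar p/p_g)(X_i,\xi_i)\ge1$. By Markov's inequality for the square root, this event has probability at most

$$\Big(\int\sqrt{\bar p\,p_g}\Big)^n\le\Big(1-\frac{\ln^4n}{2n}+\frac1n\Big)^n .$$

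A union bound shows that $\mathsf h^2(g,\widehat g_n)\le n^{-1}\ln^4n$ with probability tending to one. Now apply Theorem 5.1. □

For the lower bounds we need a moment comparison of the kind used for Gaussian mixtures in [21]. Put $D=\lceil4\ln n/\ln\ln n\rceil$.

**Proposition 5.1.** *For large $n$, every $g\in\mathcal G$, and every signed measure $\sigma$ on $\Omega$ of total variation at most one,*

$$\sum_{\ell=0,1}\int\frac{(\varphi*\sigma)^2(\mathbf x)}{p_g(\mathbf x,\ell)}\,d\mathbf x\le C\max_{l,c\le D}\Big(\int T_l(x)y^c\,d\sigma\Big)^2+n^{-3}.$$

*Proof.* Let $\mathbf m$ be the centroid of $\Omega_\ell(g)$. By Jensen's inequality, $p_g(\mathbf x,\ell)\ge C^{-1}\varphi(\mathbf x-\mathbf m)$. Hence the $\ell$th term is at most

$$C\iint\exp\langle\mathbf C^{-1}(\mathbf y-\mathbf m),\mathbf y'-\mathbf m\rangle\,\sigma(d\mathbf y)\,\sigma(d\mathbf y').$$

Expand the exponential to order $D$. The remainder is at most $C^D/D!=n^{-4+o(1)}$. The monomial coefficients of the expansion have a bounded sum of moduli, and $x^l$ is a convex combination of $T_0,\dots,T_l$. □

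**Theorem 5.3.** *Let $0<\alpha\le1$. For every sequence of set estimators $\widetilde\Omega_n$ and every $\eta>0$,*

$$\mathsf P\big(\mu(\widetilde\Omega_n\triangle\Omega_0(g))\le n^{-\kappa-\eta}\big)\to0 .$$

*Proof.* Put $H=\lceil(\ln n)^{2/\alpha}\rceil$ and

$$B_{j,(l,c)}=\sqrt n\,w_j\int T_jT_l\,g_H^c\,dx,\qquad l,c\le D .$$

Let $B_k$ consist of the rows $j<k$, and let $\Psi_k=\det(\mathrm{Id}+B_kB_k^\top)$. This is the sum of the squared minors of $B_k$, so it increases with $k$. We first find nonrandom indices $j=j_n$ such that

$$w_j=n^{-\kappa+o(1)},\qquad \mathsf E\ln(\Psi_{j+1}/\Psi_j)=o(\ln n).\tag{15}$$

*The case $\alpha\le1/2$.* Take $k=\lceil D\ln n\rceil$. The rank of $B_k$ is at most $(D+1)^2$, so $\ln\Psi_k=O(D^2\ln n)=o(k\ln n)$. Since $\omega(k)=o(\ln n)$, some $j<k$ satisfies (15).

*The case $\alpha>1/2$.* Let $N$ be the largest integer with $\omega(N)\le\kappa\ln n$, and put

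$$I_i=\sum_{k=1}^i\Big(\tfrac12\ln n-(1+Z/2)\,\omega(k)\Big).$$

This is largest at $i=N$. Note that $ND$ and $N^{3/2}\ln N$ are both $o(N\ln n)$.

We have $B=\sqrt n\,\mathrm{diag}(w_j)\,GA^0$, where $G_{jj'}=\int T_jT_{j'}dx$ and $A^0$ consists of the rows $(j',0)$ of $A$ for $f=g_H$. Apply $\langle\cdot\rangle_H$ to Proposition 3.2 and use Proposition 3.1. Every monomial of a minor of $A^0$ of order $i\le2N$ then satisfies

$$\sum_se_s\omega(s)\ge\frac Z2\sum_{k\le i}\omega(k)-o(N\ln n).\tag{16}$$

Fix $\epsilon>0$. The sum over all monomials of the modulus of the coefficient times $\prod\delta_s^{\epsilon e_s}$ is at most $i!\,(\sum_s\delta_s^\epsilon)^{iD}=e^{o(N\ln n)}$. Bound the remaining factor $\prod\delta_s^{(1-\epsilon)e_s}$ by (16), and let $\epsilon\to0$. By the Cauchy–Binet formula, every minor of $B_{2N}$ of order $i$ is at most $e^{I_i+o(N\ln n)}$ in modulus. There are $e^{O(N\ln N)}$ minors, so

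$$\ln\Psi_{2N}\le2I_N+o(N\ln n).$$

Now use Proposition 3.3 with $m=1$ and $U=K=N$. Its columns satisfy $l,c\le2\sqrt{2N}\le D$. Both sides of the inequality in (3) are constant for $t\ge N$, so its monomial satisfies

$$\sum_s e_s\omega(s)\le\frac Z2\sum_{k\le N}\omega(k)+O(N^{3/2}).$$

By the first inequality of Proposition 3.2, this monomial occurs in no other minor of $A^0$ with the same columns. Its coefficient in the corresponding minor of $GA^0$ is therefore multiplied by $\det(G_{jj'})_{j,j'<N}$, which is at least $N^{-CN}$ by (1). Proposition 3.4 gives $\ln\Psi_N\ge2I_N-o(N\ln n)$ with probability at least $1-N^{-2}$.

Since $\Psi_N\ge1$ always, $\mathsf E\ln(\Psi_{2N}/\Psi_N)=o(N\ln n)$. Hence (15) holds for some $j=N+o(N)$.

*The coefficient $\zeta_j$ cannot be estimated accurately.* We integrate by parts along a vector field, as in the multivariate van Trees inequality [11]. Let $v=(v_0,\dots,v_j)$ be the last column of $(\mathrm{Id}+B_{j+1}B_{j+1}^\top)^{-1}$. Then

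$$|v|^2+|B_{j+1}^\top v|^2=v_j=\Psi_j/\Psi_{j+1}\le1 .$$

The derivative of $p_g(\cdot,\ell)$ along $v$ is $\pm\varphi*\sigma$, where $\sigma$ is the measure $\frac14\sum_s v_sw_sT_s(x)\,dx$ placed on the graph of $g$. Let $\mathcal L$ be the likelihood of the sample. Since $\|g-g_H\|_\infty\le n^{-2}$, Proposition 5.1 gives $\mathsf E(v\cdot\nabla\ln\mathcal L)^2\le C$.

As a function of $\zeta_s$, the component $v_s$ is rational of degree at most $2(j+1)D$ and bounded by one. Its total variation is therefore at most $4(j+1)D$, and so $\mathsf E|\operatorname{div}v|\le(\ln n)^C$.

Let $\widetilde\zeta_j$ be any function of the sample and of $(\zeta_s)_{s>j}$. Put $\tau=n^{-\eta/2}$, and let $\psi$ be $(\zeta_j-\widetilde\zeta_j)/\tau$ truncated to $[-1,1]$. Apply the divergence theorem to $\psi\mathcal Lv$ on the cube of $(\zeta_0,\dots,\zeta_j)$, and integrate over all other variables. The boundary terms total at most $j+1$, whence

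$$\tau^{-1}\,\mathsf E\big[v_j1_{\{|\zeta_j-\widetilde\zeta_j|<\tau\}}\big]\le j+1+\mathsf E|\operatorname{div}v|+\mathsf E|v\cdot\nabla\ln\mathcal L|\le(\ln n)^{C}.$$

By (15), $\mathsf P(v_j<\sqrt\tau)\to0$. Therefore $\mathsf P(|\zeta_j-\widetilde\zeta_j|<\tau)\to0$.

Finally, let $\widetilde g(x)+1$ be the length of the vertical section of $\widetilde\Omega_n\cap\Omega$ at $x$. Then $\int|\widetilde g-g|\,dx\le4\mu(\widetilde\Omega_n\triangle\Omega_0(g))$. Project $\widetilde g-\sum_{s>j}\gamma_sT_s$ orthogonally onto $\mathcal T_{j+1}$ in $L^2(dx)$, and let $w_j\widetilde\zeta_j$ be the coefficient of $T_j$ in the result. The kernel of this projection is bounded by $(j+1)^2/2$, so

$$|\widetilde\zeta_j-\zeta_j|\le4(j+1)^2w_j^{-1}\,\mu(\widetilde\Omega_n\triangle\Omega_0(g)).$$

On the event in the theorem, the right side is less than $\tau$ for large $n$. □

Theorems 5.2 and 5.3 together give, for every $0<\alpha\le1$,

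$$\frac{\ln\mu\big(\Omega_0(\widehat g_n)\triangle\Omega_0(g)\big)}{\ln n}\longrightarrow-\kappa\qquad\text{in }\mathsf P\text{-probability}.$$

*Remark 5.1.* The exponent $2\kappa$ in Theorem 5.1 cannot be increased on any set of positive prior probability, since the proof of Theorem 5.2 would then contradict Theorem 5.3. The posterior also contracts at the rate $n^{-\kappa+o(1)}$ under $\mathsf P$. Indeed, a posterior draw has the same joint law with the sample as $g$ does, so both are close to $\widehat g_n$.

The last theorem shows that the words "almost every" cannot be replaced by a uniform statement.

**Theorem 5.4.** *Let $0<\alpha\le1$. For every $\eta>0$,*

$$\liminf_{n\to\infty}\ \inf_{\widetilde\Omega_n}\ \sup_{g\in\mathcal G}\ \mathsf P_g\big(\mu(\widetilde\Omega_n\triangle\Omega_0(g))>n^{-\eta}\big)\ge\tfrac12 .$$

*Proof.* Fix an integer $k>1/\eta$ and put $J=k(D+1)+1$. By the Borsuk–Ulam theorem there is $q\in\mathcal T_J$ with $\|q\|_\infty=1$ and $\int T_lq^c\,dx=0$ for all $l\le D$ and all odd $c<k$. Since $w_J=n^{-o(1)}$, the functions $g_\pm=\pm n^{-1/k}q$ belong to $\mathcal G$ for large $n$.

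Take $\sigma=(1_{\Omega_0(g_+)}-1_{\Omega_0(g_-)})\mu$. Its moments in Proposition 5.1 vanish if $c+1<k$ and are at most $1/n$ in modulus otherwise. Hence the $\chi^2$-divergence between $p_{g_+}$ and $p_{g_-}$ is $O(n^{-2})$, and the total variation distance between the laws of the two samples tends to zero.

By (1), $\mu(\Omega_0(g_+)\triangle\Omega_0(g_-))\ge n^{-1/k}/(8J^2)>2n^{-\eta}$ for large $n$. No set is within $n^{-\eta}$ of both, and the claim follows. □

Our results concern the plane, a known error law and a known family $\mathcal G$. They hold in probability and do not determine the factor $n^{o(1)}$. An extension to higher dimensions would require an analogue of Proposition 3.3 in several variables.
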